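\documentclass{llncs}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\spnewtheorem{clm}{Claim}{\itshape}{\rmfamily}
\newenvironment{proofclaim}{\noindent{\em Proof:}\/}{\hfill$\dashv$\par\medskip}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\Axiom{\mathbf{A}}
\def\Rule{\mathbf{R}}
\def\At{\mathbf{At}}
\def\Ag{\mathbf{Ag}}
\def\IPL{\mathbf{IPL}}
\def\L{\mathbf{L}}
\def\Lpar{\mathbf{L}_{\mathbf{par}}}
\def\LparD{\mathbf{L}_{\mathbf{par}}^{\mathbf{D}}}
\def\Lint{\mathbf{L}_{\mathbf{int}}}
\def\LintD{\mathbf{L}_{\mathbf{int}}^{\mathbf{D}}}
\def\Th{\mathtt{th}}
\def\step{\rightsquigarrow}
\newcommand{\bx}[1]{{\lbrack#1\rbrack}}
\newcommand{\dm}[1]{{\langle#1\rangle}}
\begin{document}
\title{Intuitionistic modal logics:\\
introspection, deducibility and an undecidable fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We add positive introspection to Balbiani's intuitionistic epistemic logics of partitions, whose diamond is P\v{r}enosil's.
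With two agents, deducibility from a fixed finite set of hypotheses (global consequence) is undecidable.
With distributed knowledge, deducibility from finitely many hypotheses, over a given set of groups, is decidable exactly when these groups are totally ordered by inclusion.
From the two halves of this classification we obtain three finitely axiomatized, decidable mono-agent intuitionistic modal logics with the finite model property whose fusion has an undecidable set of theorems.
Hence, in contrast with classical modal logic, fusions preserve neither decidability nor the finite model property.
\end{abstract}

\section{Introduction}

Balbiani~\cite{Balbiani} interprets a multi-agent language in frames consisting of an intuitionistic preorder and of one equivalence relation for each group of agents.
Thanks to P\v{r}enosil's diamond~\cite{Prenosil}, no confluence condition between these relations is needed.
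The resulting logics are $\Lpar$ and, in the presence of distributed knowledge, $\LparD$.
Although the relations are transitive, these logics lack the law $\bx{\alpha}p{\rightarrow}\bx{\alpha}\bx{\alpha}p$ of positive introspection.
Balbiani proposes to add it and conjectures which frames are then appropriate.
We write $\Lint$ and $\LintD$ for the two extensions.
In his setting, they are the counterparts of multi-agent $\mathbf{S5}$ without and with distributed knowledge.

Passing from one agent to several, with no axiom relating them, is the operation of \emph{fusion}.
For classical modal logics it is harmless: the transfer theorems of Kracht and Wolter, Fine and Schurz, and Wolter~\cite{FineSchurz,KrachtWolter,Wolter} show that it preserves decidability and the finite model property, both for theorems and for deducibility from hypotheses.
In particular, one can decide what follows in multi-agent $\mathbf{S5}$ from finitely many assumptions that hold in all states, which is how an epistemic scenario is usually specified.
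Intuitionistic agents, however, share the preorder, and the transfer theorems do not cover them.\footnote{Baader, Ghilardi and Tinelli~\cite{BGT} extend transfer of decidability to equational theories sharing a suitable locally finite theory, but the theory of Heyting algebras is not locally finite.
The closest recent work is that of Kontchakov, Shkatov and Wolter~\cite{KSW}.
They give a sufficient condition for transfer when classical logics share an $\mathbf{S5}$ modality, and they show that transfer fails for one-variable first-order modal logics with equality and non-rigid constants.
Undecidability in intuitionistic multi-modal logic has been obtained by Lyon~\cite{Lyon} for grammar logics, whose axioms may relate different modalities.}
We show that these theorems fail in the intuitionistic setting, and that Balbiani's introspective logics provide the counterexamples.

Our main results are the following.
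\begin{itemize}
\item \emph{A classification} (Proposition~\ref{prop:classification}).
Consider deducibility from finitely many hypotheses, for formulas whose modal operators are indexed by a given nonempty set $G$ of groups.
In $\Lint$, it is decidable if and only if $G$ has one element.
In $\LintD$, it is decidable if and only if $G$ is totally ordered by inclusion.
In the other cases it is $\Sigma^0_1$-complete, even for one fixed set of hypotheses.
\item \emph{An undecidable fusion} (Propositions~\ref{prop:components} and~\ref{prop:fusion}).
There are three mono-agent logics, each obtained from mono-agent $\Lint$ by adding one axiom in one variable, which are decidable and have the finite model property, and whose fusion has an undecidable set of theorems and lacks the finite model property.
\end{itemize}
The classification is about deducibility.
It does not assert that the set of theorems of $\Lint$ or of $\LintD$ is undecidable.
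As a preliminary, we prove the completeness results conjectured in~\cite{Balbiani}, in the form needed for deducibility.

Undecidability in two-dimensional modal logic is usually proved by means of commuting relations, which produce a grid~\cite{GKWZ,Marx}.
Our frames satisfy no commutation law, and the witnesses supplied by introspection need not close any square.
In Section~\ref{sec:two}, we let the time of a cellular automaton run along zigzags of the preorder.
We then prove, by an induction in which each agent constrains the other one, that all zigzags starting at a given place carry the same computation.
In Section~\ref{sec:chains}, we obtain finite countermodels for nested groups by a gluing argument and Friedman's extension of Kruskal's theorem.

\section{Syntax}

\paragraph{Alphabet}
We fix a countably infinite set $\At$ of \emph{atoms} and a finite nonempty set $\Ag$ of \emph{agents}.
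A \emph{group} is a nonempty set of agents.
The letter $G$ always denotes a nonempty set of groups.
We call $G$ a \emph{chain} if it is totally ordered by inclusion.

\paragraph{Formulas}
With $p\in\At$ and $\alpha\in G$, the \emph{$G$-formulas} are given by
$$A::=p\mid\top\mid\bot\mid(A\rightarrow A)\mid(A\vee A)\mid(A\wedge A)\mid\bx{\alpha}A\mid\dm{\alpha}A.$$
As usual, $\neg A$ is $A\rightarrow\bot$, the empty conjunction is $\top$ and the empty disjunction is $\bot$.
We omit $G$ when it is clear from the context, and we write $\square,\lozenge$ for $\bx{\alpha},\dm{\alpha}$ when $\alpha$ is fixed.
The \emph{mono-agent} case is the case $G=\{\{a\}\}$.

\section{Relational semantics}

\paragraph{Frames and models}
We use the semantics of~\cite{Balbiani}.
A \emph{$G$-frame} $(W,\leq,R)$ consists of a nonempty set of \emph{states}, a preorder on it, and a binary relation $R(\alpha)$ for each $\alpha\in G$.
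A \emph{model} assigns in addition an upward closed set of states to each atom.
Atoms, $\top$, $\bot$, $\vee$ and $\wedge$ are evaluated locally, and
\begin{itemize}
\item $x\models A\rightarrow B$ if and only if every $y\geq x$ satisfying $A$ satisfies $B$,
\item $x\models\bx{\alpha}A$ if and only if $y\models A$ whenever $x\leq x'\,R(\alpha)\,y$,
\item $x\models\dm{\alpha}A$ if and only if $y\models A$ for some $x',y$ with $x\geq x'\,R(\alpha)\,y$.
\end{itemize}
Satisfaction is preserved along $\leq$.
A formula, or a set of formulas, is \emph{true} in a model if it is satisfied at all states, and \emph{valid} in a frame if it is true in all models on that frame.
Thus $A\rightarrow B$ is true in a model if and only if all states satisfying $A$ satisfy $B$.

\paragraph{Introspective partitions}
Put $Q(\alpha)={\leq}\circ R(\alpha)\circ{\leq}$.
A frame is a \emph{partition} if each $R(\alpha)$ is an equivalence relation.
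In that case $Q(\alpha)$ contains $\leq$ and $R(\alpha)$, and
\begin{equation}\label{eq:Q}
\begin{aligned}
x\models\bx{\alpha}A&\iff y\models A\text{ for all }y\text{ with }x\,Q(\alpha)\,y,\\
x\models\dm{\alpha}A&\iff y\models A\text{ for some }y\text{ with }y\,Q(\alpha)\,x.
\end{aligned}
\end{equation}
A partition is \emph{introspective} if each $Q(\alpha)$ is transitive, that is, if $R(\alpha)\circ{\leq}\circ R(\alpha)\subseteq Q(\alpha)$.\footnote{As $R(\alpha)$ is symmetric, each of the inclusions in the two completeness conjectures of~\cite{Balbiani} is this inclusion or is obtained from it by taking converses.}

\paragraph{Prestandard frames and standard frames}
A $G$-frame is \emph{prestandard} if $R(\beta)\subseteq R(\alpha)$ for all $\alpha\subseteq\beta$ in $G$.
It is \emph{standard} if $G$ is the set of all groups and $R(\alpha\cup\beta)=R(\alpha)\cap R(\beta)$ for all $\alpha,\beta$.

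\begin{proposition}\label{prop:standard}
Let $G$ be the set of all groups.
For every model on a prestandard introspective partition, there is a model on a standard introspective partition in which the same formulas are true.
The latter is finite if the former is.\footnote{The idea of using equivalence classes with at most two elements comes from~\cite[Proposition~17]{Balbiani}.}
\end{proposition}
\begin{proof}
Let $W'$ be the set of triples $(x,y,\beta)$ with $x\,R(\beta)\,y$.
Pull back the preorder and the valuation along the surjection $\pi(x,y,\beta)=x$.
Let $R'(\alpha)$ relate every triple to itself and, when $\alpha\subseteq\beta$, relate $(x,y,\beta)$ to $(y,x,\beta)$.
This is a standard partition.
Since the given frame is reflexive and prestandard, the image of $R'(\alpha)$ under $\pi$ is $R(\alpha)$.
Hence $Q'(\alpha)$ is the inverse image of $Q(\alpha)$, and is transitive.
By~(\ref{eq:Q}) and induction, $u$ and $\pi(u)$ satisfy the same formulas.
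\qed
\end{proof}

\section{Axiomatization and canonical model construction}

\paragraph{Logics}
We keep the numbering of~\cite{Balbiani}.
A \emph{$G$-logic} is a set of $G$-formulas which contains the axioms of $\IPL$, is closed under uniform substitution and modus ponens, and for each $\alpha\in G$ contains the axioms
$$\begin{array}{ll}
(\Axiom1)\ \square p\wedge\square q\rightarrow\square(p\wedge q),\qquad&(\Axiom2)\ \lozenge(p\vee q)\rightarrow\lozenge p\vee\lozenge q,\\
(\Axiom3)\ \square\top,&(\Axiom4)\ \neg\lozenge\bot,\\
\multicolumn{2}{l}{(\Axiom5)\ \square(p\vee q)\rightarrow((\lozenge p\rightarrow\square q)\rightarrow\square q)}
\end{array}$$
and is closed under all instances of the rules
$$(\Rule1)\ \frac{p\rightarrow q}{\square p\rightarrow\square q},\qquad
(\Rule2)\ \frac{p\rightarrow q}{\lozenge p\rightarrow\lozenge q},\qquad
(\Rule3)\ \frac{\lozenge p\rightarrow q\vee\square(p\rightarrow r)}{\lozenge p\rightarrow q\vee\lozenge r}.$$
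The logic $\Lpar$ has the additional axioms
$$(\Axiom8)\ \square p\rightarrow p,\quad(\Axiom9)\ p\rightarrow\lozenge p,\quad(\Axiom10)\ p\rightarrow\square\lozenge p,\quad(\Axiom11)\ \lozenge\square p\rightarrow p.$$
The introspection axioms are
$$\begin{array}{ll}
(\Axiom14)\ \square p\rightarrow\square\square p,\qquad&(\Axiom15)\ \lozenge\lozenge p\rightarrow\lozenge p,\\
(\Axiom16)\ \lozenge p\rightarrow\square\lozenge p,&(\Axiom17)\ \lozenge\square p\rightarrow\square p.
\end{array}$$

\begin{proposition}
A logic containing $(\Axiom10)$, $(\Axiom11)$ and one of $(\Axiom14)$--$(\Axiom17)$ contains all of $(\Axiom14)$--$(\Axiom17)$.
\end{proposition}
\begin{proof}
Such a logic contains $\lozenge A\rightarrow B$ if and only if it contains $A\rightarrow\square B$.
Hence $(\Axiom14)$ is equivalent to $(\Axiom17)$, and $(\Axiom15)$ to $(\Axiom16)$.
From $(\Axiom10)$ and $(\Axiom14)$ we get $p\rightarrow\square\square\lozenge p$, whence $(\Axiom15)$.
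From $(\Axiom11)$ and $(\Axiom15)$ we get $\lozenge\lozenge\square p\rightarrow p$, whence $(\Axiom14)$.
\qed
\end{proof}

Let $\Lint(G)$ be the least $G$-logic containing $(\Axiom8)$--$(\Axiom11)$ and $(\Axiom14)$ for each $\alpha\in G$.
Let $\LintD(G)$ be its extension by
$$(\mathbf{D})\quad\bx{\alpha}p\rightarrow\bx{\beta}p\quad\text{and}\quad\dm{\beta}p\rightarrow\dm{\alpha}p,\qquad\text{for }\alpha\subseteq\beta\text{ in }G.$$
When $G$ is the set of all groups we write $\Lint$ and $\LintD$.
In that case $(\mathbf{D})$ is a reformulation of the axioms $(\Axiom12)$ and $(\Axiom13)$ of~\cite{Balbiani}.

\paragraph{Deducibility and fusions}
For a $G$-logic $\L$, we write $\Gamma\vdash_{\L}A$ if $A$ belongs to the least set which contains $\L\cup\Gamma$ and is closed under modus ponens and the instances of $(\Rule1)$--$(\Rule3)$.
Substitution is not applied to hypotheses.
The \emph{fusion} of logics over pairwise disjoint sets $G_1,\ldots,G_n$ is the least $(G_1\cup\ldots\cup G_n)$-logic containing them all.
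A logic has the \emph{finite model property} if each of its non-theorems is refuted in a finite frame validating it.

The rules preserve truth in any given model.
For $(\Rule3)$, note that if $x\geq x'\,R\,y$ and $y\models p$, then the premise, read at $x'$, gives $x\models q$ or $y\models r$.
So a frame validates a logic as soon as it validates its axioms.
By the usual enumeration of proofs and finite frames, a finitely axiomatized logic with the finite model property is decidable.

\paragraph{Canonical model construction}
Let $\L\supseteq\Lint(G)$ be a $G$-logic and let $\Gamma\nvdash_{\L}\bot$.
A \emph{theory} is a set of $G$-formulas which contains all formulas deducible from $\Gamma$ and is closed under modus ponens.
It is \emph{prime} if it omits $\bot$ and contains a disjunct of each of its disjunctions.
We use the prime filter theorem in the following form, called \emph{separation}: a theory containing no finite disjunction of members of a set $Y$ extends to a prime theory disjoint from $Y$.

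The \emph{canonical model} $K(\L,\Gamma)$ has the prime theories as states, ordered by inclusion.
An atom holds at the theories containing it, and $x\,R(\alpha)\,y$ means that $x$ and $y$ contain the same formulas of the form $\bx{\alpha}A$.\footnote{This adapts the constructions of~\cite{Balbiani,BalbianiGencer,Prenosil}. We give the argument because hypotheses are present. It does not use $(\Rule3)$.}

\begin{proposition}\label{prop:canonical}
The frame of $K(\L,\Gamma)$ is an introspective partition, and it is prestandard if $\L$ contains $(\mathbf{D})$.
Moreover, for all states $x$ and all $\alpha\in G$:
\begin{enumerate}
\item if $Y$ is nonempty and closed under $\vee$, and $\bx{\alpha}C\notin x$ for all $C\in Y$, then $x\,Q(\alpha)\,y$ for some $y$ disjoint from $Y$;
\item if $X$ is nonempty and closed under $\wedge$, and $\dm{\alpha}B\in x$ for all $B\in X$, then $y\,Q(\alpha)\,x$ for some $y\supseteq X$;
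\item for all formulas $A$, $x\models A$ if and only if $A\in x$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\alpha$.
The set $\square x=\{A:\square A\in x\}$ is a theory by $(\Axiom1)$, $(\Axiom3)$ and $(\Rule1)$.
Write $x\lhd y$ if $\square x\subseteq y$.
By $(\Axiom8)$ and $(\Axiom14)$, this holds if and only if every $\square A\in x$ is in $y$.
By $(\Axiom10)$ and $(\Axiom11)$, it holds if and only if $\lozenge A\in y$ for every $A\in x$.
So $\lhd$ is a preorder containing $\subseteq$, and $R$ is its symmetric part.
In particular $Q\subseteq{\lhd}$.

For the converse, let $x\lhd y$.
Consider the pairs of prime theories $(x',y')$ with $x\subseteq x'\lhd y'\subseteq y$, ordered by inclusion in the first component and by reverse inclusion in the second.
Unions and intersections of chains of prime theories are prime, so Zorn's Lemma gives a maximal pair $(x',y')$.
Suppose that $A\in y'$ and $\lozenge A\notin x'$.
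There is $B\notin y'$ with $\square(A\vee B)\in x'$, for otherwise separating $\square x'$ from $A$ and the complement of $y'$ would make $y'$ smaller.
There is $C\notin y'$ with $\lozenge A\rightarrow\square C\in x'$, for otherwise separating the theory generated by $x'$ and $\lozenge A$ from $\{\square C:C\notin y'\}$ would make $x'$ larger.
Here we use that $\square C_1\vee\square C_2$ implies $\square(C_1\vee C_2)$.
For $D=B\vee C$, both $\square(A\vee D)$ and $\lozenge A\rightarrow\square D$ are in $x'$.
By $(\Axiom5)$, $\square D\in x'$, so $D\in y'$, which contradicts primeness.
Therefore $y'\lhd x'$ and $x'\,R\,y'$.
We have shown that $Q={\lhd}$, so the partition is introspective.
Under $(\mathbf{D})$, $\alpha\subseteq\beta$ gives $Q(\beta)\subseteq Q(\alpha)$ and hence $R(\beta)\subseteq R(\alpha)$.

For Item~1, separate $\square x$ from $Y$.
For Item~2, the set $\{C:\lozenge C\notin x\}$ contains $\bot$ and is closed under $\vee$, by $(\Axiom4)$ and $(\Axiom2)$.
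By $(\Rule2)$ it is disjoint from the theory generated by $X$, and separation gives $y$.
Item~3 follows by induction, using separation for $\rightarrow$ and using~(\ref{eq:Q}) with Items~1 and~2 for the modal operators.
\qed
\end{proof}

\begin{proposition}[Soundness/completeness]\label{prop:completeness}
We have $\Gamma\vdash_{\Lint(G)}A$ if and only if $A$ is true in every model on an introspective $G$-partition in which $\Gamma$ is true.
The same holds for $\LintD(G)$ and prestandard introspective $G$-partitions, and for $\LintD$ and standard introspective partitions.
\end{proposition}
\begin{proof}
Axiom $(\Axiom14)$ is valid by~(\ref{eq:Q}), and the other axioms by~\cite[Propositions~2, 6 and~7]{Balbiani}.
The rules preserve truth in a model.
Completeness follows from separation and Propositions~\ref{prop:canonical} and~\ref{prop:standard}.
\qed
\end{proof}

\section{Results about two groups}\label{sec:two}

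In this section $G$ consists of two distinct groups $\alpha_0,\alpha_1$.
We write $\square_i$, $\lozenge_i$, $R_i$ and $Q_i$ for the operators and relations of $\alpha_i$.

\paragraph{Cellular automata}
Let $S$ be a finite set of \emph{symbols} and $f$ a partial function from $S\times S$ to $S$.
A \emph{run} is a function $\xi:\N\times\Z\longrightarrow S$ such that
$$\xi(n+1,k)=f(\xi(n,k),\xi(n,k+1))$$
for all $n,k$, the right-hand side being defined.
A word $w_0\ldots w_m$ is \emph{viable} if some run has $\xi(0,k)=w_k$ for $0\leq k\leq m$.

\begin{proposition}\label{prop:automaton}
There are $S$ and $f$ for which the set of non-viable words is $\Sigma^0_1$-hard.\footnote{This is the standard simulation of Turing machines by one-way cellular automata. See~\cite{Kari} for a deeper undecidability result about such automata.}
\end{proposition}
\begin{proof}
Take a deterministic Turing machine with a two-way infinite tape and a $\Sigma^0_1$-complete halting problem.
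Let $T$ be the set of its tape letters, possibly marked with a control state, and let $\sqcup$ be the blank.
The next content of a square is given by a function $g(r,s,t)$ of the contents of this square and its two neighbours.
We leave $g$ undefined exactly when an argument carries a halting state.
Put $S=T\cup T^2\cup\{\triangleleft,\triangleright\}$ and, for $r,s,t\in T$,
$$f(s,t)=(s,t),\qquad f((r,s),(s,t))=g(r,s,t),$$
$$f(\triangleleft,t)=(\sqcup,t),\qquad f(t,\triangleright)=(t,\sqcup),\qquad f(\triangleleft,\triangleleft)=f(\triangleright,\triangleright)=(\sqcup,\sqcup).$$
Elsewhere $f$ is undefined.
Let $u\in T^+$ describe an initial configuration.
If row $0$ of a run contains ${\triangleleft}u{\triangleright}$, then that row is $\ldots{\triangleleft}{\triangleleft}u{\triangleright}{\triangleright}\ldots$.
From this row, for $n\geq1$, the recurrence yields as row $2n$ the configuration after $n$ steps, shifted $n$ places to the left.
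It breaks down exactly when the machine has halted.
Hence ${\triangleleft}u{\triangleright}$ is viable if and only if the machine does not halt from $u$.
\qed
\end{proof}

We fix such $S$ and $f$.

\paragraph{Types}
A \emph{type} is a tuple $\tau=(j,e,d,l,s,r)$ with \emph{phase} $j\in\Z/4\Z$, \emph{side} $e\in\{0,1\}$, \emph{flag} $d\in\{0,1\}$ and $l,s,r\in S$.
We call $s$ its \emph{symbol} and $r$ its \emph{right symbol}.
A type is \emph{high} if its phase is even and \emph{low} otherwise; this is its \emph{level}.
Informally, the phase is time modulo $4$, the side is position modulo $2$, and flag $1$ marks the states that have no predecessor in time.

Write $\sigma\step\tau$ if
$$j_\tau=j_\sigma+1,\qquad e_\tau=e_\sigma,\qquad d_\tau=0,\qquad s_\tau=f(s_\sigma,r_\sigma).$$
Write $\sigma<\tau$ if $\sigma$ is low and either $\sigma\step\tau$ or $\tau\step\sigma$.
Then $\tau$ is high, so the reflexive closure $\leq$ of $<$ is a partial order.
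For $i\in\{0,1\}$, the \emph{$i$-view} of $\tau$ is $(j,s,r)$ if $e=i$, and $(j,l,s)$ otherwise.
Write $\sigma\sqsubseteq_i\tau$ if $\sigma$ and $\tau$ have the same $i$-view, or if $\sigma$ is low and $\tau$ is high.
This is a preorder containing $\leq$.
Finally, let
\begin{itemize}
\item $M_i(\sigma,e,d)$ be the set of types with side $e$, flag $d$ and the same $i$-view as $\sigma$,
\item $N(\sigma)$ be the set of types with phase $j_\sigma+1$ and flag $1$.
\end{itemize}

\paragraph{Typings}
A \emph{typing} of an introspective partition is a function $\theta$ from states to types such that, for all states $x,y$ and all $i,e,d\in\{0,1\}$:
\begin{description}
\item[$(\mathbf{T}1)$] if $x\leq y$ then $\theta(x)\leq\theta(y)$;
\item[$(\mathbf{T}2)$] if $x\,Q_i\,y$ then $\theta(x)\sqsubseteq_i\theta(y)$;
\item[$(\mathbf{T}3)$] there are $u,v$ with types in $M_i(\theta(x),e,d)$ such that $u\,Q_i\,x\,Q_i\,v$;
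\item[$(\mathbf{T}4)$] there is $v$ with type in $N(\theta(x))$ such that $x\,Q_0\,v$ if $\theta(x)$ is low, and $v\,Q_0\,x$ if $\theta(x)$ is high.
\end{description}
We attribute to a state the phase, side, flag, symbols and level of its type.

\paragraph{Hypotheses}
Take an atom $p_\tau$ for each type $\tau$ and put $q_\tau=\bigvee\{p_\rho:\rho\not\leq\tau\}$.
This disjunction is never empty.
A function $\theta$ from the states of a model to types \emph{describes} the model if, for all $x$ and $\tau$, $x\models p_\tau$ exactly when $\tau\leq\theta(x)$.
In that case $x\not\models q_\tau$ exactly when $\theta(x)\leq\tau$.
For a set $D$ of types, put
$$\mathtt{down}_i(\sigma,D)=\Bigl(p_\sigma\rightarrow q_\sigma\vee\bigvee_{\tau\in D}\lozenge_ip_\tau\Bigr),\qquad
\mathtt{up}_i(\sigma,D)=\Bigl(p_\sigma\wedge\bigwedge_{\tau\in D}\square_iq_\tau\rightarrow q_\sigma\Bigr).$$
Let $\Gamma_0$ be the finite set of the following formulas:
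\begin{description}
\item[$(\mathbf{H}1)$] $\bigwedge_{\rho\in D}p_\rho\rightarrow\bigvee_{\rho\notin D}p_\rho$, for each set $D$ of types not of the form $\{\rho:\rho\leq\tau\}$;
\item[$(\mathbf{H}2)$] $p_\sigma\rightarrow\square_iq_\tau$, whenever $\sigma\not\sqsubseteq_i\tau$;
\item[$(\mathbf{H}3)$] $\mathtt{down}_i(\sigma,M_i(\sigma,e,d))$ and $\mathtt{up}_i(\sigma,M_i(\sigma,e,d))$, for all $\sigma,i,e,d$;
\item[$(\mathbf{H}4)$] $\mathtt{down}_0(\sigma,N(\sigma))$ for $\sigma$ high, and $\mathtt{up}_0(\sigma,N(\sigma))$ for $\sigma$ low.
\end{description}

\begin{proposition}\label{prop:typing}
The set $\Gamma_0$ is true in a model on an introspective partition if and only if some typing describes the model.
\end{proposition}
\begin{proof}
The formulas $(\mathbf{H}1)$ say that the model is described by some function $\theta$.
This function satisfies $(\mathbf{T}1)$ because atoms are preserved along $\leq$.
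Since $\sqsubseteq_i$ is a preorder containing $\leq$, the formulas $(\mathbf{H}2)$ are then equivalent to $(\mathbf{T}2)$.
Assume all this.

The formula $\mathtt{down}_i(\sigma,D)$ says that for each $x$ of type $\sigma$ there are $u\,Q_i\,x$ and $\tau\in D$ with $\tau\leq\theta(u)$.
For the sets $D$ in $(\mathbf{H}3)$ and $(\mathbf{H}4)$, this forces $\theta(u)=\tau$.
Indeed, otherwise $\tau$ is low and $u$ is high, so $u$ has the phase of $\sigma$ by $(\mathbf{T}2)$.
In $(\mathbf{H}3)$ this is impossible, since $\tau$ has the phase of $\sigma$.
In $(\mathbf{H}4)$, the flag of $\tau$ excludes $\theta(u)\step\tau$.
So $\tau\step\theta(u)$ and $u$ has phase $j_\sigma+2$, which is again impossible.
The same argument applies to $\mathtt{up}_i(\sigma,D)$, with the orders reversed and the levels exchanged.
Hence $(\mathbf{H}3)$ and $(\mathbf{H}4)$ are equivalent to $(\mathbf{T}3)$ and $(\mathbf{T}4)$.
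\qed
\end{proof}

For a word $w=w_0\ldots w_m$, let $B_k$ be the disjunction of the atoms $p_\tau$ such that $\tau$ has phase $0$, side $k\bmod2$ and symbol $w_k$.
These types are maximal.
So, in a model described by a typing, $B_k$ holds exactly at the states having one of them.
With alternating diamonds, put
$$A_w=B_0\wedge\lozenge_0(B_1\wedge\lozenge_1(B_2\wedge\lozenge_0(\ldots B_m\ldots))).$$

\paragraph{The zigzag frame}
On $\N\times\Z\times\{0,1\}$, \emph{link} each $(n,k,d)$ to $(n+1,k,0)$.
Of two linked states, put the one with odd first coordinate below the other.
The reflexive closure is a partial order $\leq$.
For an equivalence relation $E$ on $\Z$, let $R_E$ relate $(n,k,d)$ and $(n',k',d')$ when $n=n'$ and $k\,E\,k'$.
Then ${\leq}\circ R_E\circ{\leq}$ relates $(n,k,d)$ to $(n',k',d')$ if and only if
\begin{equation}\label{eq:zigzag}
k\,E\,k'\quad\text{and}\quad\bigl(n=n',\text{ or }n\text{ is odd and }|n-n'|=1\bigr).
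\end{equation}
Indeed, (\ref{eq:zigzag}) defines a transitive relation containing $\leq$ and $R_E$.
Conversely, for $n$ odd and $k\,E\,k'$,
$$(n,k,d)\leq(n+1,k,0)\,R_E\,(n+1,k',d'),\qquad(n,k,d)\,R_E\,(n,k',0)\leq(n-1,k',d').$$
Let $E_i$ have the classes $\{k,k+1\}$ with $k\equiv i\pmod2$.
Taking $R_i=R_{E_i}$, we obtain an introspective partition $\mathcal{Z}$.

\begin{proposition}\label{prop:runtomodel}
If $w$ is viable, then there is a model on $\mathcal{Z}$ in which $\Gamma_0$ is true and some state satisfies $A_w$.
\end{proposition}
\begin{proof}
Given a run $\xi$ for $w$, put
$$\theta(n,k,d)=(n\bmod4,\ k\bmod2,\ d,\ \xi(n,k-1),\ \xi(n,k),\ \xi(n,k+1)).$$
We have $\theta(n,k,d)\step\theta(n+1,k,0)$, which gives $(\mathbf{T}1)$.
The four states of an $R_i$-class have the same $i$-view and realize all sides and flags.
With~(\ref{eq:zigzag}), this gives $(\mathbf{T}2)$ and $(\mathbf{T}3)$.
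For $(\mathbf{T}4)$ at $(n,k,d)$, take $(n+1,k,1)$.
In a model described by $\theta$, the set $\Gamma_0$ is true and $(0,0,0)\models A_w$.
\qed
\end{proof}

The converse must deal with arbitrary introspective partitions.

\begin{proposition}\label{prop:modeltorun}
If $\Gamma_0$ is true in a model on an introspective partition and some state satisfies $A_w$, then $w$ is viable.
\end{proposition}
\begin{proof}
Let $\theta$ be a typing describing the model.
By $(\mathbf{T}1)$, comparable states of the same level have the same type.
By $(\mathbf{T}2)$, $Q_i$ never leads from a high state to a low one, and $R_i$-related states have the same $i$-view.

Consider the least equivalence relation containing the pairs of comparable states of the same type.
We call its classes \emph{cells} and write $[x]$ for the cell of $x$.
Each cell has a type.
Write $X\frown_iY$ if a state of $X$ is $R_i$-related to a state of $Y$.
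If $x\leq x'\,R_i\,y'\leq y$ and $x,y$ have the same level, then all four states have that level, so $x'\in[x]$ and $y'\in[y]$.
Thus
\begin{equation}\label{eq:adjacent}
\text{if }x\,Q_i\,y\text{ and }x,y\text{ have the same level, then }[x]\frown_i[y].
\end{equation}
Call $x'$ a \emph{successor} of $x$ if it is comparable with $x$ and its phase is that of $x$ plus $1$.
Then $\theta(x)\step\theta(x')$, by $(\mathbf{T}1)$ and because $1\neq-1$ in $\Z/4\Z$.
In particular, a successor has flag $0$.
Write $X\step X'$ if a state of $X$ has a successor in $X'$.

Reversing $\leq$ on states and on types, and exchanging the words ``low'' and ``high'', reverses each $Q_i$ and each $\sqsubseteq_i$.
It preserves $(\mathbf{T}1)$--$(\mathbf{T}4)$, the cells, $\frown_i$ and $\step$.
So in the next three claims it suffices to treat the case where $x$ or $X$ is low.

\begin{clm}\label{cl:transport}
Let the phase of $v$ be that of $x$ plus $1$.
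Suppose that $x\,Q_i\,v$ if $x$ is low, and that $v\,Q_i\,x$ if $x$ is high.
Then $x$ has a successor $x'$ with $[x']\frown_i[v]$.
\end{clm}
\begin{proofclaim}
By $(\mathbf{T}3)$ and~(\ref{eq:adjacent}), there are $v'\in[v]$ and a state $z$ of flag $1$ with $v'\,R_i\,z$.
The proof of~(\ref{eq:adjacent}), applied to the witness that $v$ sees through $Q_i$, lets us take $v\leq v'$.
By transitivity $x\,Q_i\,z$, say $x\leq x'\,R_i\,z'\leq z$.
If $x'$ were low, then $x'$ and $z'$ would have the phase of $x$.
Then $z$ would be a successor of $z'$, although its flag is $1$.
So $x'$ and $z'$ are high and have the phase of $z$, which is that of $v$.
Thus $x'$ is a successor of $x$.
From $x'\,R_i\,z'\leq z\,R_i\,v'$, a second use of transitivity gives $x'\,Q_i\,v'$.
By~(\ref{eq:adjacent}), $[x']\frown_i[v]$.
\end{proofclaim}

\begin{clm}\label{cl:edges}
If $X\frown_iY$, then there are $X',Y'$ with $X\step X'$, $Y\step Y'$ and $X'\frown_iY'$.
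\end{clm}
\begin{proofclaim}
Take $x\in X$ and $y\in Y$ with $x\,R_i\,y$.
By $(\mathbf{T}4)$ and Claim~\ref{cl:transport}, $y$ has a successor $v$.
As $y$ is low, $y\leq v$ and so $x\,Q_i\,v$.
Apply Claim~\ref{cl:transport} to $x$ and $v$.
\end{proofclaim}

Since $X\frown_0X$, there are $\step$-paths of every length from every cell.
Call $Y$ a \emph{right neighbour} of a cell $X$ of side $i$ if $X\frown_iY$ and $Y$ has side $1-i$.
Comparing $i$-views shows that the symbol of $Y$ is then the right symbol of $X$.
By $(\mathbf{T}3)$ and~(\ref{eq:adjacent}), every cell has a right neighbour and is a right neighbour of some cell.

\begin{clm}\label{cl:follow}
If $X\step X'$, then $Y\step Y'$ for some right neighbour $Y$ of $X$ and some right neighbour $Y'$ of $X'$.
\end{clm}
\begin{proofclaim}
Let $i$ be the common side of $X$ and $X'$, and take $x\leq v$ with $x\in X$ and $v\in X'$.
By $(\mathbf{T}3)$ there is $y\,Q_i\,x$ with side $1-i$ and the phase of $x$.
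By~(\ref{eq:adjacent}), $[y]$ is a right neighbour of $X$.
Since $y\,Q_i\,v$, Claim~\ref{cl:transport} gives a successor $y'$ of $y$ with $[y']\frown_iX'$.
Its side is $1-i$.
\end{proofclaim}

\begin{clm}\label{cl:connected}
Let $X$ have side $i$.
All right neighbours of $X$ lie in one connected component of the graph formed by $\frown_i$ on the cells of side $1-i$.
\end{clm}
\begin{proofclaim}
For $x\in X$, consider the states of side $1-i$ with the level of $x$.
Let $P(x)$ be the set of those $u$ with $u\,Q_i\,x$, and $F(x)$ the set of those $v$ with $x\,Q_i\,v$.
Both sets are nonempty by $(\mathbf{T}3)$.
By transitivity and~(\ref{eq:adjacent}), $[u]\frown_i[v]$ for all $u\in P(x)$ and $v\in F(x)$.
So the cells meeting $P(x)$ lie in a single component $\kappa(x)$.
If $x\leq x'$ are in $X$, then $P(x)\subseteq P(x')$ and $\kappa(x)=\kappa(x')$.
Hence $\kappa$ is constant on $X$.
Finally, each right neighbour of $X$ meets $P(x)$ for some $x\in X$.
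\end{proofclaim}

The neighbours given by Claim~\ref{cl:follow} for consecutive steps of a path need not form a path themselves.
The next claim shows that this does not matter.

\begin{clm}\label{cl:determinism}
For every $n\in\N$ and every cell $X$, all cells reached from $X$ in exactly $n$ steps of $\step$ have the same symbol $s_n(X)$.
If $Y$ is a right neighbour of $X$, then $s_{n+1}(X)=f(s_n(X),s_n(Y))$.
\end{clm}
\begin{proofclaim}
The first assertion is trivial for $n=0$.
Suppose that $s_0,\ldots,s_n$ are well defined on all cells.

Let $Y\frown_iY'$ have the same side, and let $m\leq n$.
Applying Claim~\ref{cl:edges} $m$ times, we reach from $Y$ and $Y'$ two cells with the same side and the same $i$-view, hence with the same symbol.
So $s_m(Y)=s_m(Y')$.
By Claim~\ref{cl:connected}, $s_m$ therefore takes the same value on all right neighbours of a cell $X$.
Call this value $r_m(X)$.
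Note that $r_0(X)$ is the right symbol of $X$.

Let $X\step X'$ and $m<n$.
With $Y,Y'$ as in Claim~\ref{cl:follow},
$$r_m(X')=s_m(Y')=s_{m+1}(Y)=r_{m+1}(X).$$
Along any path $X=X_0\step\ldots\step X_{n+1}$, we thus have $r_0(X_n)=r_1(X_{n-1})=\ldots=r_n(X)$.
So $X_n$ has symbol $s_n(X)$ and right symbol $r_n(X)$.
The symbol of $X_{n+1}$ is then $f(s_n(X),r_n(X))$, whatever the path.
This proves both assertions.
\end{proofclaim}

Since some state satisfies $A_w$, there are $x_0,\ldots,x_m$ with $x_k\models B_k$ for $k\leq m$ and $x_{k+1}\,Q_{k\bmod2}\,x_k$ for $k<m$.
They all have phase $0$.
By~(\ref{eq:adjacent}), $[x_{k+1}]$ is a right neighbour of $[x_k]$.
Extend these cells to a sequence $(X_k)_{k\in\Z}$ in which each $X_{k+1}$ is a right neighbour of $X_k$.
By Claim~\ref{cl:determinism}, $\xi(n,k)=s_n(X_k)$ is a run, and $\xi(0,k)=w_k$ for $0\leq k\leq m$.
\qed
\end{proof}

\section{Results about chains of groups}\label{sec:chains}

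In this section $G$ is a chain and $\L=\LintD(G)$.
Given a finite set $\Sigma$ of $G$-formulas, let $\Delta$ be the closure of $\Sigma\cup\{\top\}$ under $\wedge$ and the diamonds, and let $\Pi$ be the closure of $\Sigma\cup\{\bot\}$ under $\vee$ and the boxes.

\paragraph{Well-quasi-orders}
A preorder is a \emph{well-quasi-order} if in every infinite sequence some term is below or equivalent to a later one.
The product of two well-quasi-orders is one.
A downward closed subset of a well-quasi-order is a finite union of directed downward closed sets.\footnote{The downward closed sets are well-founded under inclusion. A minimal counterexample would be nonempty and not directed, hence the union of two smaller downward closed sets.}
We also use Friedman's theorem on embeddings with gap condition~\cite{Simpson}.\footnote{Kruskal's theorem itself has been applied to transitive intuitionistic modal logics in the style of Fischer Servi by Piazza~\cite{Piazza} and Fern\'andez-Duque~\cite{FernandezDuque}.}
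\begin{quote}
Let $T_0,T_1,\ldots$ be finite rooted trees whose nodes are labelled in a fixed finite totally ordered set.
Then there are $m<n$ and an injection $h:T_m\longrightarrow T_n$ preserving labels and nearest common ancestors such that, whenever $v$ is a child of $u$, every node strictly between $h(u)$ and $h(v)$ has a label at least that of $v$.
\end{quote}

\begin{proposition}\label{prop:wqo}
Put $(B,C)\unlhd(B',C')$ if $B'\rightarrow B$ and $C\rightarrow C'$ are in $\L$.
Then $\unlhd$ is a well-quasi-order on $\Delta\times\Pi$.
\end{proposition}
\begin{proof}
We treat the two factors separately.
Every formula in $\Delta$ is equivalent to one of the form $\bigwedge Z\wedge\dm{\beta_1}B_1\wedge\ldots\wedge\dm{\beta_k}B_k$, where $Z\subseteq\Sigma$ and the $B_j$ are again of this form.
Represent it by a tree.
The root has label $(\ast,Z)$, and every other node has as label the group of the diamond leading to it together with its own subset of $\Sigma$.
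As $G$ is a chain, we can order the labels totally so that $(\alpha,Z)\leq(\beta,Z')$ implies $\alpha\subseteq\beta$ for $\alpha,\beta\in G$.

Given an infinite sequence of such trees, take $h$ as in Friedman's theorem.
It sends the root to the root.
Let $B_u$ be the formula at node $u$.
We show, from the leaves to the root, that $B_{h(u)}\rightarrow B_u$ is in $\L$.
The nodes $u$ and $h(u)$ have the same subset of $\Sigma$.
If $v$ is a child of $u$ with group $\alpha$, then $B_{h(u)}$ implies $\dm{\gamma_1}\ldots\dm{\gamma_l}\dm{\alpha}B_{h(v)}$, where $\alpha\subseteq\gamma_j$ for all $j$ by the gap condition.
By $(\mathbf{D})$, $(\Axiom15)$ and the induction hypothesis, $B_{h(u)}$ implies $\dm{\alpha}B_v$.

For $\Pi$, use trees built from $\vee$ and boxes.
By $(\Axiom14)$ and $(\mathbf{D})$, $\bx{\alpha}C_{h(v)}$ implies $\bx{\gamma_1}\ldots\bx{\gamma_l}\bx{\alpha}C_{h(v)}$, which implies $C_{h(u)}$.
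The same induction shows that $C_u\rightarrow C_{h(u)}$ is in $\L$.
\qed
\end{proof}

\begin{proposition}\label{prop:finite}
Let $\Gamma\cup\{A\}$ be a finite set of $G$-formulas with $\Gamma\nvdash_{\L}A$.
Then there is a model on a finite standard introspective partition in which $\Gamma$ is true and $A$ is not.
\end{proposition}
\begin{proof}
Let $\Sigma$ be the set of subformulas of $\Gamma\cup\{A\}$ and let $K=K(\L,\Gamma)$.
For a state $x$ of $K$, put $\Delta(x)=\Delta\cap x$ and $\Pi(x)=\Pi\cap x$.
Write $x\preceq y$ if $\Delta(x)\subseteq\Delta(y)$ and $\Pi(y)\subseteq\Pi(x)$.
In that case $x$ and $y$ agree on $\Sigma$.
Write $x\equiv y$ if $x\preceq y\preceq x$.
Call $x$ \emph{tight} if, for all states $z$,
$$\Pi(z)\subseteq\Pi(x)\Longrightarrow\Delta(z)\subseteq\Delta(x),\qquad\Delta(x)\subseteq\Delta(z)\Longrightarrow\Pi(x)\subseteq\Pi(z).$$
The finite model will consist of the tight states modulo $\equiv$.
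To find enough of them, we glue two copies of $K$.

For $\Theta\in\{\Delta,\Pi\}$, let $K_\Theta$ consist of the states $(x,0)$ and $(x,1)$ with $x$ in $K$.
Each copy has the order and the relations $R(\alpha)$ of $K$.
In addition, $(x,0)\leq(y,1)$ whenever $\Theta(x)\subseteq\Theta(y)$.
The atoms of $\Sigma$ are interpreted as in $K$ and the other atoms are false.
This is a model on a prestandard partition.
Let $\Th(x,n)$ be the set of formulas satisfied at $(x,n)$.

\begin{clm}\label{cl:gluing}
The frame of $K_\Theta$ is introspective.
Each $\Th(x,n)$ is a state of $K$ with $x\preceq\Th(x,n)$, and $x\,R(\alpha)\,y$ implies $\Th(x,n)\,R(\alpha)\,\Th(y,n)$.
\end{clm}
\begin{proofclaim}
For introspection, the only new case is $(x,0)\,R\,(u,0)\leq(v,1)\,R\,(y,1)$.
Let $\Theta=\Pi$.
For each $C\in\Pi\setminus y$, the formula $\square C$ is not in $v$, hence not in $u$, hence not in $x$.
By Proposition~\ref{prop:canonical}(1), there is $y'$ with $x\,Q\,y'$ and $\Pi(y')\subseteq\Pi(y)$.
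So $(x,0)\,Q\,(y',0)\leq(y,1)$.
Let $\Theta=\Delta$.
For each $B\in\Delta(x)$, the formula $\lozenge B$ is in $u$, hence in $v$, hence in $y$.
By Proposition~\ref{prop:canonical}(2), there is $x'\supseteq\Delta(x)$ with $x'\,Q\,y$.
So $(x,0)\leq(x',1)\,Q\,(y,1)$.
In both cases $(x,0)\,Q\,(y,1)$.

The new pairs of $\leq$ preserve membership of the formulas of $\Sigma$, and all witnesses of $K$ remain available in each copy.
By induction, $\Th(x,n)$ agrees with $x$ on $\Sigma$.
So $\Gamma$ is true in $K_\Theta$, and $\Th(x,n)$ is a prime theory by soundness.
Again because witnesses remain available, induction on $\Delta$ and on $\Pi$ shows that the formulas of $\Delta(x)$ hold at $(x,n)$ and that those of $\Pi\setminus x$ fail there.
The last assertion holds because $R(\alpha)$-related states of an introspective partition satisfy the same formulas $\bx{\alpha}B$.
\end{proofclaim}

\begin{clm}\label{cl:tight}
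If $x\,R(\alpha)\,y$, then there are tight $x'\succeq x$ and $y'\succeq y$ with $x'\,R(\alpha)\,y'$.
In particular, every state is $\preceq$-below a tight state.
\end{clm}
\begin{proofclaim}
Order the pairs of $R(\alpha)$ componentwise by $\preceq$.
Given a nonempty totally preordered family of pairs $(x_\iota,y_\iota)$, take an ultrafilter containing its final segments.
Let $x_\ast$ be the set of formulas that belong to $x_\iota$ for almost all $\iota$, and define $y_\ast$ likewise.
These are $R(\alpha)$-related prime theories, and $(x_\ast,y_\ast)$ is an upper bound of the family.
By Zorn's Lemma there is a maximal pair $(x',y')$ above $(x,y)$.

Let $u$ be $x'$ or $y'$.
By Claim~\ref{cl:gluing} and maximality, $\Th(u,n)\equiv u$ for both values of $n$ and in both glued models.
If $\Pi(z)\subseteq\Pi(u)$, then $(z,0)\leq(u,1)$ in $K_\Pi$, so
$$\Delta(z)\subseteq\Delta(\Th(z,0))\subseteq\Delta(\Th(u,1))=\Delta(u).$$
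If $\Delta(u)\subseteq\Delta(z)$, then $(u,0)\leq(z,1)$ in $K_\Delta$, so
$$\Pi(u)=\Pi(\Th(u,0))\subseteq\Pi(\Th(z,1))\subseteq\Pi(z).$$
Hence $u$ is tight.
\end{proofclaim}

\begin{clm}
There are finitely many tight states modulo $\equiv$.
\end{clm}
\begin{proofclaim}
For each state $x$, the set $I(x)=\Delta(x)\times(\Pi\setminus x)$ is nonempty, directed and downward closed for $\unlhd$.
Moreover, $I(x)\subseteq I(y)$ if and only if $x\preceq y$.
By Proposition~\ref{prop:wqo}, the union of all $I(x)$ is a finite union of directed downward closed sets $J_1,\ldots,J_k$.
If $(B,C)\in J_j$, then some state contains $B$ and omits $C$, so $B\rightarrow C$ is not deducible from $\Gamma$.
As $J_j$ is directed, separation gives a state $z_j$ with $J_j\subseteq I(z_j)$.
Each $I(x)$, being directed, is included in one of the $J_j$, and then $x\preceq z_j$.
If $x$ is tight, this implies $x\equiv z_j$.
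\end{proofclaim}

Let $W^\ast$ be the set of tight states modulo $\equiv$.
The following definitions do not depend on representatives.
Put $x\leq^\ast y$ if $\Delta(x)\subseteq\Delta(y)$; for tight states this is equivalent to $\Pi(x)\subseteq\Pi(y)$.
Put $x\,R^\ast(\alpha)\,y$ if $x$ and $y$ agree on all $\bx{\alpha}C$ with $C\in\Pi$.
Interpret the atoms of $\Sigma$ by membership and the others as false.
This partition is prestandard, since $\bx{\alpha}C$ is equivalent to $\bx{\beta}\bx{\alpha}C$ when $\alpha\subseteq\beta$.

To see that it is introspective, we show that $x\,Q^\ast\,y$ if and only if every $\square C\in x$ with $C\in\Pi$ is in $y$.
The condition is clearly necessary.
If it holds, Proposition~\ref{prop:canonical}(1) with $Y=\Pi\setminus y$ gives $u,v$ such that $x\subseteq u\,R\,v$ and $\Pi(v)\subseteq\Pi(y)$.
Claim~\ref{cl:tight} gives tight $u'\succeq u$ and $v'\succeq v$ with $u'\,R\,v'$.
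Then $\Delta(x)\subseteq\Delta(u')$ and $\Pi(v')\subseteq\Pi(y)$, so $x\leq^\ast u'\,R^\ast\,v'\leq^\ast y$.

Next we show by induction that a formula of $\Sigma$ holds at $x\in W^\ast$ if and only if it belongs to $x$.
Membership of the formulas of $\Sigma$ is preserved along $\leq^\ast$.
Moreover, $R^\ast$-related states agree on the formulas $\square B$ and $\lozenge B$ of $\Sigma$, the latter being equivalent to $\square\lozenge B$.
With $(\Axiom8)$ and $(\Axiom9)$, this leaves only three cases, in which a witness is needed.
\begin{itemize}
\item If $B\rightarrow C\notin x$, take $u\supseteq x$ containing $B$ and omitting $C$, and a tight $u'\succeq u$. Then $x\leq^\ast u'$.
\item If $\square B\notin x$, take $x\subseteq u\,R\,v$ with $B\notin v$, and $u',v'$ from Claim~\ref{cl:tight}. Then $\Delta(x)\subseteq\Delta(u')$, so $x\leq^\ast u'\,R^\ast\,v'$.
\item If $\lozenge B\in x$, take $x\supseteq u\,R\,v$ with $B\in v$, and $u',v'$ from Claim~\ref{cl:tight}. Then $\Pi(u')\subseteq\Pi(x)$, so $x\geq^\ast u'\,R^\ast\,v'$.
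\end{itemize}
In each case the new states agree with the old ones on $\Sigma$, so they are the required witnesses.
Thus $\Gamma$ is true in the finite model.
Some prime theory omits $A$, hence some tight one does, and $A$ is not true.

It remains to interpret the groups $\gamma\notin G$.
Let $R^\ast(\gamma)$ be $R^\ast(\alpha)$ for the largest $\alpha\in G$ included in $\gamma$, and the total relation if there is no such $\alpha$.
The partition remains prestandard and introspective, and Proposition~\ref{prop:standard} applies.
\qed
\end{proof}

\section{Decidability and undecidability}

\paragraph{Deducibility}
The \emph{deducibility problem for $\L$ over $G$} asks, given a finite set $\Gamma$ of $G$-formulas and a $G$-formula $A$, whether $\Gamma\vdash_{\L}A$.

\begin{proposition}[Classification]\label{prop:classification}
\begin{enumerate}
\item The deducibility problem for $\Lint$ over $G$ is decidable if and only if $G$ has one element.
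\item The deducibility problem for $\LintD$ over $G$ is decidable if and only if $G$ is a chain.
\end{enumerate}
In the other cases the problem is $\Sigma^0_1$-complete, even for one fixed set of hypotheses.
The same holds with $\Lint(G)$ and $\LintD(G)$ in place of $\Lint$ and $\LintD$.
\end{proposition}
\begin{proof}
All these problems are recursively enumerable.
If $G$ has one element then $\Lint(G)=\LintD(G)$.
So, in the cases claimed to be decidable, the logic lies between $\LintD(G)$ and $\LintD$, and $G$ is a chain.
By Propositions~\ref{prop:finite} and~\ref{prop:completeness}, non-deducibility then amounts to the existence of a countermodel on a finite standard introspective partition.
It is therefore recursively enumerable too.

In the other cases, choose $\alpha_0,\alpha_1\in G$, distinct for Item~1 and incomparable for Item~2.
We expand $\mathcal{Z}$ to all groups by putting $R(\gamma)=R_{E(\gamma)}$ for suitable equivalence relations $E(\gamma)$ on $\Z$.
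By~(\ref{eq:zigzag}), any such expansion is introspective.
For Item~1, put $E(\alpha_i)=E_i$ and let the other $E(\gamma)$ be total.
For Item~2, choose $a_i\in\alpha_i\setminus\alpha_{1-i}$ and put $E(\gamma)=\bigcap\{E_i:a_i\in\gamma\}$, the empty intersection being total.
Then $E(\alpha_i)=E_i$ and the frame is standard.
By Propositions~\ref{prop:completeness}, \ref{prop:runtomodel} and~\ref{prop:modeltorun}, $\neg A_w$ is deducible from $\Gamma_0$ if and only if $w$ is not viable.
Proposition~\ref{prop:automaton} completes the proof.
\qed
\end{proof}

The logic $\Lint(\{\{a\},\{b\}\})$ is the fusion of two copies of mono-agent $\Lint$.
So decidability of deducibility is not preserved by fusion, even of a logic with a copy of itself.
The proof has another consequence.
Suppose that the empty group is admitted, with the relation $W\times W$ that the empty intersection dictates.
Then $\bx{\emptyset}\bigwedge\Gamma_0\rightarrow\neg A_w$ is valid in all standard introspective partitions if and only if $w$ is not viable, so validity is undecidable for two agents.

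\paragraph{Fusions}
We now turn to sets of theorems.
Take three agents $a,b,c$ and identify each with its singleton.
Let $\L_a$, $\L_b$ and $\L_c$ be the mono-agent logics obtained by adding to the corresponding copies of $\Lint$, respectively,\footnote{Axioms of the third kind, which make knowledge decidable, go back at least to Ono~\cite{Ono}.}
$$\dm{a}p\rightarrow\neg\neg p,\qquad\dm{b}p\rightarrow\neg\neg p,\qquad\bx{c}p\vee\neg\bx{c}p.$$
Let $\L_{abc}$ be their fusion.
On an introspective partition, consider the conditions
\begin{description}
\item[$(\mathbf{U}_a)$] if $x\,Q(a)\,y$, then $x$ and $y$ have a common upper bound for $\leq$;
\item[$(\mathbf{U}_b)$] the same with $b$ in place of $a$;
\item[$(\mathbf{E}_c)$] if $x\leq y$, then $x\,R(c)\,y$.
\end{description}

Each condition makes the corresponding axiom valid.
Indeed, let $y\models\dm{a}p$ and $y\leq y'$.
Then $x\,Q(a)\,y'$ for some $x\models p$, and $(\mathbf{U}_a)$ gives a state above $y'$ satisfying $p$.
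Under $(\mathbf{E}_c)$, comparable states agree on $\bx{c}p$.
Any preorder satisfies the three conditions if $R(a)$ and $R(b)$ are the identity and $R(c)$ is total.
So the four logics are conservative over $\IPL$.

Conversely, each condition holds in $K(\L,\emptyset)$ when $\L$ contains the corresponding axiom.
If $x\,Q(a)\,y$, then $\neg\neg B\in y$ for all $B\in x$, so $x\cup y$ is consistent and extends to a prime theory.
If $x\subseteq y$ and $\bx{c}B\in y$, then $\neg\bx{c}B\notin x$, so $\bx{c}B\in x$.

\begin{proposition}\label{prop:components}
The logics $\L_a$, $\L_b$ and $\L_c$ have the finite model property and are decidable.
\end{proposition}
\begin{proof}
They are finitely axiomatized, so it suffices to prove the finite model property.
Let $\Sigma$ be the set of subformulas of a formula $A$.

Suppose that $A\notin\L_a$.
Let $\Gamma$ consist of the formulas $\lozenge\bigwedge Z\rightarrow\neg\neg\bigwedge Z$ with $Z\subseteq\Sigma$.
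As $\Gamma\subseteq\L_a$, the formula $A$ is not deducible from $\Gamma$ in mono-agent $\Lint$.
Take a finite countermodel from Proposition~\ref{prop:finite} and retain only the relation of $a$.
Put $x\leq'y$ if $x\,Q\,y$ and every formula of $\Sigma$ satisfied at $x$ is satisfied at $y$.
This preorder lies between $\leq$ and $Q$.
Replace $\leq$ by $\leq'$ and make the atoms outside $\Sigma$ false.
This changes neither $Q$ nor, by~(\ref{eq:Q}) and induction, the satisfaction of the formulas of $\Sigma$.
Now let $x\,Q\,y$ and let $Z$ be the set of formulas of $\Sigma$ satisfied at $x$.
In the original model $y$ satisfies $\lozenge\bigwedge Z$, hence $\neg\neg\bigwedge Z$.
So some $z\geq y$ satisfies $\bigwedge Z$, and then $x\leq'z$ and $y\leq'z$.
The new frame thus satisfies $(\mathbf{U}_a)$ and refutes $A$.
The case of $\L_b$ is identical.

Suppose that $A\notin\L_c$.
In $K(\L_c,\emptyset)$ we have $Q=R$ by $(\mathbf{E}_c)$.
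Take the $R$-class $X$ of a state omitting $A$.
It is upward closed, and on it $\square$ and $\lozenge$ mean ``everywhere in $X$'' and ``somewhere in $X$''.
Order the finitely many sets $x\cap\Sigma$, for $x\in X$, by inclusion, let $R$ be total, and interpret atoms by membership.
By induction, each of these sets satisfies exactly those formulas of $\Sigma$ that it contains.
This frame is introspective, satisfies $(\mathbf{E}_c)$ and refutes $A$.
\qed
\end{proof}

\begin{proposition}[Undecidable fusion]\label{prop:fusion}
The set of theorems of $\L_{abc}$ is $\Sigma^0_1$-complete, and $\L_{abc}$ lacks the finite model property.
\end{proposition}
\begin{proof}
Form $\Gamma_0$ and $A_w$ with $\alpha_0=\{a\}$ and $\alpha_1=\{b\}$, and let $o$ be a fresh atom.
Let $\Gamma_1$ consist of the formulas $B\rightarrow C\vee o$ for $B\rightarrow C$ in $\Gamma_0$, together with all $o\rightarrow p_\tau$ and $o\rightarrow\square_io$.

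\begin{clm}\label{cl:restriction}
Let all $o\rightarrow p_\tau$ and $o\rightarrow\square_io$ be true in a model on an introspective partition, and suppose that the set $W^-$ of states not satisfying $o$ is nonempty.
Then the restriction to $W^-$ is introspective for $R_0$ and $R_1$, and the satisfaction of $A_w$ at its states is unchanged.
Moreover, $\Gamma_0$ is true in the restriction if and only if $\Gamma_1$ is true in the model.
\end{clm}
\begin{proofclaim}
If $x\,Q_i\,y$ and $y\in W^-$, then $x\in W^-$.
So, if $x\leq x'\,R_i\,y'\leq y$ with $y\in W^-$, all four states are in $W^-$.
Hence the relation $Q_i$ of the restriction is the restriction of $Q_i$, and no witness of a diamond is lost.
The formula $A_w$ and the two sides of each member of $\Gamma_0$ contain no implication, and their boxes are applied only to formulas $q_\tau$.
These hold at all deleted states.
So all these formulas keep their truth values on $W^-$, and the claim follows.
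\end{proofclaim}

Let $F_w$ be the formula $(\bx{c}\bigwedge\Gamma_1)\wedge A_w\rightarrow o$.
We show that $F_w\notin\L_{abc}$ if and only if $w$ is viable.

Suppose that $w$ is viable.
Add a greatest state $\infty$ to the model of Proposition~\ref{prop:runtomodel}.
Let $R_0$ and $R_1$ relate $\infty$ only to itself, and let $R(c)$ be total.
Make all atoms true at $\infty$ and make $o$ false elsewhere.
Each $Q_i$ gains exactly the pairs $(x,\infty)$, so it remains transitive.
The frame satisfies $(\mathbf{U}_a)$, $(\mathbf{U}_b)$ and $(\mathbf{E}_c)$, and therefore validates $\L_{abc}$.
By Claim~\ref{cl:restriction}, $\Gamma_1$ is true and some state other than $\infty$ satisfies $A_w$.
So $F_w\notin\L_{abc}$.

Suppose that $F_w\notin\L_{abc}$.
Then some state $x$ of $K(\L_{abc},\emptyset)$ satisfies $\bx{c}\bigwedge\Gamma_1$ and $A_w$ but not $o$.
Let $X$ be its $R(c)$-class.
By $(\mathbf{E}_c)$, $X$ is closed upward and downward.
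By $(\mathbf{U}_a)$ and $(\mathbf{U}_b)$, it is then closed under $R(a)$ and $R(b)$.
So the restriction to $X$ is an introspective partition, no truth value changes, and $\Gamma_1$ is true in it.
By Claim~\ref{cl:restriction} and Proposition~\ref{prop:modeltorun}, $w$ is viable.

The logic $\L_{abc}$ is finitely axiomatized.
Hence it is $\Sigma^0_1$-complete by Proposition~\ref{prop:automaton}, and it cannot have the finite model property.
\qed
\end{proof}

Since $\L_{abc}$ is obtained by two successive binary fusions, binary fusion of intuitionistic modal logics preserves neither decidability nor the finite model property.

\section{Conclusion}

In Balbiani's semantics, two introspective agents can simulate a Turing machine through the preorder they share, provided hypotheses are available in all states.
Nested groups cannot, and a third agent can make the hypotheses part of the formula.
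Decidability of a multi-agent intuitionistic logic must therefore be established separately from that of its mono-agent components.
We leave three questions open.

Firstly, the proof of Proposition~\ref{prop:finite} gives no explicit bound on the size of countermodels.
What is the complexity of deducibility over a chain, and how does it depend on the length of the chain?

Secondly, Proposition~\ref{prop:fusion} uses three agents.
Are there two decidable extensions of mono-agent $\Lint$ whose fusion has an undecidable set of theorems?

Thirdly, the encoding of Section~\ref{sec:two} relies on the fact that P\v{r}enosil's diamond looks down the preorder.
Is deducibility in $\Lint$ decidable when the hypotheses and the conclusion contain no diamond?

\begin{thebibliography}{99}
\bibitem{BGT}
Baader, F., Ghilardi, S., Tinelli, C.:
A new combination procedure for the word problem that generalizes fusion decidability results in modal logics.
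Information and Computation \textbf{204} (2006) 1413--1452.
\bibitem{Balbiani}
Balbiani, P.:
Intuitionistic modal logics: epistemic reasoning with distributed knowledge.
arXiv:2509.13038 (2025).
\bibitem{BalbianiGencer}
Balbiani, P., Gencer, \c{C}.:
Intuitionistic modal logics: a minimal setting.
arXiv:2502.19060 (2025).
\bibitem{FernandezDuque}
Fern\'andez-Duque, D.:
Fine selection for intuitionistic modal logic: IK4 and IGL.
arXiv:2609.27078 (2026).
\bibitem{FineSchurz}
Fine, K., Schurz, G.:
Transfer theorems for multimodal logics.
In: Logic and Reality. Oxford University Press (1996) 169--213.
\bibitem{GKWZ}
Gabbay, D., Kurucz, A., Wolter, F., Zakharyaschev, M.:
Many-Dimensional Modal Logics: Theory and Applications.
Elsevier (2003).
\bibitem{Kari}
Kari, J.:
The nilpotency problem of one-dimensional cellular automata.
SIAM Journal on Computing \textbf{21} (1992) 571--586.
\bibitem{KSW}
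Kontchakov, R., Shkatov, D., Wolter, F.:
Fusions of one-variable first-order modal logics.
arXiv:2603.04512 (2026).
\bibitem{KrachtWolter}
Kracht, M., Wolter, F.:
Properties of independently axiomatizable bimodal logics.
Journal of Symbolic Logic \textbf{56} (1991) 1469--1485.
\bibitem{Lyon}
Lyon, T.:
Nested sequents for intuitionistic multi-modal logics: modularity, cut-elimination, and undecidability.
arXiv:2511.22174 (2025).
\bibitem{Marx}
Marx, M.:
Complexity of products of modal logics.
Journal of Logic and Computation \textbf{9} (1999) 197--214.
\bibitem{Ono}
Ono, H.:
On some intuitionistic modal logics.
Publications of the Research Institute for Mathematical Sciences \textbf{13} (1977) 687--722.
\bibitem{Piazza}
Piazza, M.:
A Kruskal decision procedure for intuitionistic modal logic IK4.
arXiv:2608.10283 (2026).
\bibitem{Prenosil}
P\v{r}enosil, A.:
A duality for distributive unimodal logic.
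In: Advances in Modal Logic, Volume~10. College Publications (2014) 423--438.
\bibitem{Simpson}
Simpson, S.G.:
Nonprovability of certain combinatorial properties of finite trees.
In: Harvey Friedman's Research on the Foundations of Mathematics. North-Holland (1985) 87--117.
\bibitem{Wolter}
Wolter, F.:
Fusions of modal logics revisited.
In: Advances in Modal Logic, Volume~1. CSLI Publications (1998) 361--379.
\end{thebibliography}
\end{document}
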